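\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\theoremstyle{definition}
\newtheorem{Condition}{Condition}
\newtheorem{Example}{Example}

\def\cA{\mathcal A}\def\cP{\mathcal P}\def\cQ{\mathcal Q}\def\cR{\mathcal R}
\def\cO{\mathcal O}\def\cG{\mathcal G}\def\cD{\mathcal D}\def\cF{\mathcal F}
\def\cI{\mathcal I}
\def\FDP{\mathrm{FDP}}\def\TDP{\mathrm{TDP}}\def\KL{\mathrm{KL}}
\def\Id{\mathrm{Id}}\def\MI{\mathsf I}\def\HH{\mathsf H}
\def\tr{\operatorname{tr}}\def\cov{\operatorname{cov}}\def\one{\mathbf 1}

\title{When does modeling dependence help in multiple testing?\\ Optimal power and sharp sample-size thresholds for FDP control}
\author{Claude}
\date{Autonomous unpublished manuscript}

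\begin{document}
\maketitle

\begin{abstract}
Known dependence among test statistics can raise the power of multiple testing, but in practice it must be learned from few subjects. We determine how much of the gain survives. We consider $p$ tests in a Gaussian two-groups model with a fixed minority of bounded effects and $n\asymp\log p$ residual degrees of freedom, and procedures that treat the hypotheses symmetrically. The covariance is a low-rank matrix plus a well-conditioned matrix that is approximately block diagonal in some unknown ordering. We show that the optimal power under control of the false discovery proportion (FDP) is that of an explicit oracle, up to an arbitrarily small relative change in sample size. The oracle removes the factors, keeps the dependence inside the groups whose shared information exceeds $(\log p)/n$, and discards the rest. No procedure does better, even if it knows the covariance up to the labels, and a data-driven procedure does as well without knowing the covariance or the effect distribution. For stationary dependence with a spectral density bounded above and below, the transition is all-or-nothing: below an explicit multiple of $\log p$, a factor-adjusted marginal rule is optimal, and above it the oracle that knows the whole covariance is matched in the same sense. Without the block condition, we find the sharp worst-case sample size below which the marginal rule is optimal.
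\end{abstract}

\section{Introduction}

High-throughput studies test thousands of hypotheses on a modest number of subjects, and the test statistics are usually correlated. Much of the theory that followed \citet{BH} asks whether a given procedure remains valid under such dependence; see, for example, \citet{BY}. A second question is whether anything is gained by modeling the dependence. The literature suggests two different answers.

The first is that a good estimate of the marginal behavior of the null statistics is enough. This view goes back to the empirical null of \citet{Efron04}. \citet{Zheng} recently proved that an oracle knowing the empirical distribution of the null statistics finds the best threshold for the false discovery proportion (FDP) under any dependence. They estimated that distribution from sample splits, and suggested that explicit models of dependence may be dispensable. Their optimality result compares thresholds applied to one fixed ranking of the hypotheses. It leaves open whether a method that learns the dependence can produce a better ranking.

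The second answer is that dependence is a resource. In the two-groups model \citep{Efron01}, the optimal rule ranks hypotheses by their posterior null probabilities given all the statistics \citep{SunCai09,Xie,HellerRosset}, and it can be much more powerful than a marginal rule. \citet{Karmakar} approximate it by conditioning on small neighborhoods. These optimality results take the joint law as known. Data-driven methods estimate a factor structure \citep{FanHanGu,FanHan} or a precision matrix \citep{Du}. The standard consistency theory for sparse covariance estimation requires $n/\log p\to\infty$ \citep{BickelLevina}. To our knowledge, the best attainable power has not been determined when $n/\log p$ stays bounded and the dependence can be learned only in part.

We solve this problem for a Gaussian model. The non-null effects are bounded, separated from zero, and form a fixed minority. The covariance has a low-rank part and a well-conditioned local part, which is approximately block diagonal in an unknown ordering. Procedures may not use the labels of the hypotheses. The answer is an oracle that removes the factors and uses the dependence within a group of tests exactly when the group has
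\[
n\times(\text{shared information})>\log p .
\]
Theorem~\ref{thm-upper} shows that no procedure is more powerful than this oracle, and Theorem~\ref{thm-proc} shows that a data-driven procedure matches it. Both statements allow an arbitrarily small relative change in sample size. Each of the two answers above is therefore correct on one side of a sharp boundary, which is identified in Theorem~\ref{thm-iff}. For AR(1) correlation $\rho$ in an unknown order, nothing can be gained over the marginal rule below
\[
n=\frac{2\log p}{\log\{1/(1-\rho^2)\}},
\]
and the entire gain is available above it. Theorem~\ref{thm-general} gives a bound of the first kind for every well-conditioned local part, with no block condition.

Shared information arose as a secrecy capacity \citep{CN}. The groups it defines are the info-clusters of \citet{Chan}, which rest on the principal partitions of \citet{Narayanan}. Our proof views the unknown dependence as a hidden permutation, which connects it with alignment problems. Sharp thresholds are known for matching two Gaussian databases \citep{Dai}, and minimax rates are known for aligning covariance matrices \citep{HRS}. The closest work is that of \citet{WangHu}, who use tests indexed by partitions and show that shared information governs the matching of several shuffled views. The threshold in our Example~\ref{ex-block} is the counterpart of theirs, and our counting argument uses tests of the same kind. Here, however, the variables need not fall into independent blocks, the structure may be only partly recoverable, and the criterion is testing power. Failure to recover a structure does not by itself prevent a procedure from exploiting it. Ruling this out is the main step of our upper bound.

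The paper is organized as follows. Section~\ref{sec-oracle} introduces the model and the oracle. Section~\ref{sec-upper} gives the upper bounds on power. Section~\ref{sec-proc} constructs the procedure and derives the thresholds. Section~\ref{sec-disc} discusses the scope of the results. All proofs are in the supplementary material that follows the references.

\section{FDP Control with Known Dependence Clusters}\label{sec-oracle}

\subsection{Model and procedures}

We refer to the $p$ coordinates as genes. We observe $Z,X_1,\ldots,X_n\in\mathbb R^p$, where
\begin{equation}\label{eq-model}
Z=\theta+X_0,\qquad X_l=\xi_l+BU_l,\quad l=0,\ldots,n.
\end{equation}
Here $\xi_l\sim N(0,\Sigma)$, $U_l\sim N(0,\Id_q)$, $B$ is a $p\times q$ matrix, and $\theta_1,\ldots,\theta_p$ are drawn from a distribution $G$. All these variables are independent, and $q=0$ is allowed. The $i$th null hypothesis is $\theta_i=0$. We write $\lambda_0=G(\{0\})$ and $\lambda_1=1-\lambda_0$.

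Model \eqref{eq-model} is the canonical form of a Gaussian two-sample comparison with $n+2$ subjects, a common covariance matrix and unknown baseline means. The vector $Z$ is the scaled difference of the group means, and $X_1,\ldots,X_n$ are orthonormal residual contrasts. Multiplying both group sizes by $c$ multiplies $\theta$ by $\sqrt c$, which is equivalent to dividing the noise covariance by $c$.

For a procedure with $R$ rejections, $V$ of them false, let $\FDP=V/\max(R,1)$. The true discovery proportion is $\TDP=(R-V)/\max(p_1,1)$, where $p_1$ is the number of nonzero effects. All limits are taken as $p\to\infty$, and $\alpha\in(0,1)$ is fixed. We call a sequence of procedures \emph{valid} if
\[
E(V)\le\alpha E(R)+o(p).
\]
This is implied by $\FDP\le\alpha+o_P(1)$, since $V-\alpha R\le p(\FDP-\alpha)_+$.

A possibly randomized procedure is \emph{label-free} if permuting the genes in the data permutes its decisions, in distribution. Such a procedure may estimate the covariance in any symmetric way. It may even be designed with knowledge of $\Sigma$, $B$ and $G$. It cannot use outside information about which gene occupies which position in $\Sigma$.

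We impose the following conditions.

\begin{Condition}\label{c-noise}
For a constant $\kappa\in(0,1)$, the eigenvalues of $\Sigma$ lie in $[\kappa,1/\kappa]$ and the rows of $B$ have norm at most $1/\kappa$. Moreover, $q=o(n)$.
\end{Condition}

\begin{Condition}\label{c-effects}
The distribution $G$ is fixed, $1/2<\lambda_0<1$, and $G$ is supported on $\{0\}\cup\{x:1/M\le|x|\le M\}$ for a known constant $M$.
\end{Condition}

\begin{Condition}\label{c-size}
$(\log p)/n\to\gamma\in(0,\infty)$.
\end{Condition}

For a set $C$, let $\Sigma_C$ be the corresponding principal submatrix. For a partition $\cP$ of the genes, let $\Sigma_\cP$ be the $p\times p$ matrix obtained from $\Sigma$ by setting to zero all entries between different blocks.

\begin{Condition}\label{c-local}
For each $\epsilon>0$ there is a $k$ such that, for all large $p$, some partition $\cA$ with blocks of size at most $k$ satisfies $\|\Sigma-\Sigma_\cA\|_F^2\le\epsilon p$.
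\end{Condition}

\begin{Remark}\label{rem-local}
Condition~\ref{c-noise} allows strong dependence, such as compound symmetry, and requires no eigenvalue gap or lower bound on the factor strengths. Condition~\ref{c-local} holds if, in some ordering, $|\Sigma_{ij}|\le a_{|i-j|}$ for a fixed square-summable sequence. Indeed, consecutive blocks of length $k$ give $\|\Sigma-\Sigma_\cA\|_F^2\le2p\sum_{h\ge1}\min(1,h/k)a_h^2$. This covers bounded blocks, banded matrices, and stationary sequences with a bounded spectral density.
\end{Remark}

\subsection{The cluster oracle}

Suppose that one observes $\theta+X$, with $X\sim N(0,S)$ and with $S$ and $G$ known. The optimal power is
\[
\beta(S)=\sup\left\{\frac{E(R-V)}{p\lambda_1}:\ E(V)\le\alpha E(R)\right\},
\]
where the supremum is over all randomized rules. Let $\cO$ be the partition into singletons. Then $\beta(\Sigma_\cO)$ is the power of the best marginal rule after exact removal of the factors, and $\beta(\Sigma)$ is the power of the full joint oracle. In general, $\beta(\Sigma_\cP)$ is the best power when the decision on a gene may use the factor-free statistics in its own block.

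For a positive definite matrix $S$ and a partition $\cP$ of its indices into $|\cP|$ blocks, define
\[
L(S,\cP)=\frac12\sum_{C\in\cP}\log\det S_C-\frac12\log\det S,
\qquad
J(S)=\min_{|\cP|\ge2}\frac{L(S,\cP)}{|\cP|-1}.
\]
The first quantity is the Kullback--Leibler cost of treating the blocks as independent. The second is the \emph{shared information}. For two variables with correlation $\rho$, it equals $-\frac12\log(1-\rho^2)$.

Write $L(\cP)=L(\Sigma,\cP)$. For $t\ge0$, let $\cP_t$ be the finest minimizer of
\[
F_t(\cP)=L(\cP)+t\,(p-|\cP|).
\]
It exists and becomes finer as $t$ increases (Lemma~\ref{lem-part}). Its non-singleton blocks are the maximal sets $C$ with $J(\Sigma_C)>t$ \citep{Chan}. We define the power of the \emph{cluster oracle} at $c$ times the actual sample size by
\[
\beta_p^*(c)=\beta\bigl(c^{-1}\Sigma_{\cP_{\gamma/c}}\bigr),\qquad c>0.
\]
This is a nondecreasing function of $c$.

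\section{Limits on Power under Unknown Dependence}\label{sec-upper}

The following theorem states that the dependence between the blocks of $\cP_\gamma$ cannot be used.

\begin{theorem}\label{thm-upper}
Assume Conditions \ref{c-noise}--\ref{c-local}. For every $c>1$, every valid label-free procedure satisfies
\[
E(\TDP)\le\beta_p^*(c)+o(1).
\]
\end{theorem}

The next theorem does not need Condition~\ref{c-local}. It applies, for example, to dependence along an expander graph and to dense matrices with many small entries. Fix any ordering of the genes. Let $\rho_i$ be the multiple correlation, under $\Sigma$, of gene $i$ with its predecessors.

\begin{theorem}\label{thm-general}
Assume Conditions \ref{c-noise}--\ref{c-size}, and suppose that $\max_i\rho_i^2\le\rho^2$ for a constant $\rho$ with
\[
\tfrac12\log\{1/(1-\rho^2)\}<\gamma .
\]
Then every valid label-free procedure satisfies $E(\TDP)\le\beta(\Sigma_\cO)+o(1)$.
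\end{theorem}

\begin{Remark}
The constant in Theorem~\ref{thm-general} cannot be improved when $\alpha<\lambda_0$: Example~\ref{ex-stat} shows that the conclusion fails for AR(1) dependence once the inequality is reversed. In the range of the theorem, no label-free estimate of the local covariance or precision matrix can raise the limiting power of a valid procedure above that of the marginal rule.
\end{Remark}

\section{FDP Control}\label{sec-proc}

\subsection{A data-driven procedure}

The procedure has three tuning constants: a fraction $\eta\in(0,1/2)$, a group size $k$, and an overlap limit $K$. Split $\{1,\ldots,n\}$ into sets $\cI_1,\cI_2$ of size $m=\lfloor\eta n\rfloor$ and a set $\cI_3$ of size $n_3=n-2m$. Sample covariances are computed without centering.

\medskip\noindent\emph{Step 1: remove the factors.} Let $\mathsf P$ be the orthogonal projection onto the span of $\one=(1,\ldots,1)^T$ and $\{X_l:l\in\cI_1\}$. Put $\widetilde Z=(\Id-\mathsf P)Z$ and $\widetilde X_l=(\Id-\mathsf P)X_l$. This is a form of the randomized range finder \citep{HMT}.

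\medskip\noindent\emph{Step 2: find dependent groups.} Let $\widehat S$ be the sample covariance of $\{\widetilde X_l:l\in\cI_3\}$. Accept a set $C$ with $2\le|C|\le k$ if $\widehat S_C$ is nonsingular and
\[
J(\widehat S_C)\ge(1+\eta)(\log p)/n_3 .
\]
Visit the accepted sets in random order. Keep a set if each of its genes so far belongs to fewer than $K$ kept sets. Let $N_i$ be the union of $\{i\}$ and the kept sets containing $i$.

\medskip\noindent\emph{Step 3: estimate the effects.} Let $\widetilde S$ be the sample covariance of $\{\widetilde X_l:l\in\cI_2\}$. Put
\[
\widehat\phi(u)=\frac1p\sum_je^{\mathrm iu\widetilde Z_j},\qquad
\widehat a(u)=\frac1p\sum_je^{-u^2\widetilde S_{jj}/2}.
\]
Let $\cG$ be the set of distributions on $\{0\}\cup\{x:1/M\le|x|\le M\}$ with mass at least $1/2$ at zero. For $H\in\cG$, let $\mu(H)$ be its mean and $\phi_H$ the characteristic function of its centered version. Let $\widehat G$ minimize $\int|\widehat\phi-\widehat a\phi_H|^2e^{-u^2}du$ over $H\in\cG$.

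\medskip\noindent\emph{Step 4: test.} Let $\ell_i(z;S,H)$ be the posterior probability that $\vartheta_i=0$ given $\vartheta+X=z$, where $\vartheta$ has independent coordinates with law $H$ and $X\sim N(0,S)$. Put
\[
\widehat\ell_i=\ell_i\bigl(\widetilde Z_{N_i}+\mu(\widehat G)\one;\ \widetilde S_{N_i},\ \widehat G\bigr),
\]
with $\widehat\ell_i=1$ if $\widetilde S_{N_i}$ is singular. As in \citet{SunCai07}, reject the hypotheses with $\widehat\ell_i<\widehat t$, where
\[
\widehat t=\sup\Bigl\{t\in[0,1]:\ \sum_i(\widehat\ell_i-\alpha)1\{\widehat\ell_i<t\}\le0\Bigr\}.
\]

The procedure is label-free, and Step 2 examines $O(p^k)$ sets. We have the following theorem.

\begin{theorem}\label{thm-proc}
Assume Conditions \ref{c-noise}--\ref{c-size}.
\begin{enumerate}[(a).]
\item For any fixed $(\eta,k,K)$, the procedure satisfies $\FDP\le\alpha+o_P(1)$.
\item Assume also Condition~\ref{c-local}, and let $c>1$ and $\epsilon_0>0$. If $\eta$ is small enough, $k$ is large enough, and $K$ is large enough given $\eta$ and $k$, then
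\[
P\{\TDP\ge\beta_p^*(1/c)-\epsilon_0\}\to1 .
\]
\end{enumerate}
\end{theorem}

\begin{Remark}
Theorems~\ref{thm-upper} and~\ref{thm-proc} place the optimal power asymptotically between $\beta_p^*(1/c)$ and $\beta_p^*(c)$ for every $c>1$. Suppose that $\beta_p^*$ converges pointwise to a function $\beta^*$, as it does along a subsequence by monotonicity. If $\beta^*$ is continuous at $1$, then the optimal limiting power is exactly $\beta^*(1)$. Some slack in $c$ is needed in general, because $\beta^*$ jumps at the thresholds below.
\end{Remark}

\subsection{Sharp thresholds}

We now let $\Sigma$ have unit diagonal. The marginal power $\beta_0=\beta(\Id)$ is then free of $p$. We also take $\alpha<\lambda_0$, since otherwise it is valid to reject everything. Let $w_p(t)$ be the fraction of genes in non-singleton blocks of $\cP_t$.

\begin{theorem}\label{thm-iff}
Assume Conditions \ref{c-noise}--\ref{c-local}, $\Sigma_{ii}=1$ for all $i$, and $\alpha<\lambda_0$.
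\begin{enumerate}[(a).]
\item If $w_p(t)\to0$ for some $t<\gamma$, then every valid label-free procedure satisfies $E(\TDP)\le\beta_0+o(1)$.
\item If $\liminf w_p(t)>0$ for some $t>\gamma$, then there are $\epsilon_0>0$ and tuning constants for which the procedure above satisfies $P(\TDP\ge\beta_0+\epsilon_0)\to1$.
\end{enumerate}
\end{theorem}

When the effects have one sign, the best marginal rule is a threshold on the factor-free statistic. Part (a) then says that thresholding, as studied by \citet{Zheng}, is optimal among all valid label-free procedures once the factors are removed. Part (b) shows where this stops being true.

In the following examples, we assume Conditions \ref{c-noise}--\ref{c-size} and $\alpha<\lambda_0$. Condition~\ref{c-local} holds by Remark~\ref{rem-local}.

\begin{Example}\label{ex-stat}
Let $\Sigma$ be the correlation matrix of a stationary sequence with spectral density $f$. Suppose that $\kappa\le f\le1/\kappa$, that $(2\pi)^{-1}\int_{-\pi}^\pi f=1$, and that
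\[
J_f=-\frac1{4\pi}\int_{-\pi}^{\pi}\log f(x)\,dx
\]
is positive. If $\lim n/\log p<1/J_f$, no valid label-free procedure has limiting power above $\beta_0$. If $\lim n/\log p>1/J_f$, then for every $c>1$ and $\epsilon_0>0$ our procedure can be tuned so that $\TDP\ge\beta(c\Sigma)-\epsilon_0$ with probability tending to one. In this case it can also be tuned to exceed $\beta_0$ by a constant. For AR(1) dependence, $J_f=-\frac12\log(1-\rho^2)$.
\end{Example}

\begin{Example}\label{ex-block}
Let $\Sigma$ consist of independent equicorrelated blocks of bounded size. A block of size $d\ge2$ and correlation $\rho\in(0,1)$ has shared information
\[
J_{d,\rho}=\frac12\log\frac1{1-\rho}-\frac{\log\{1+(d-1)\rho\}}{2(d-1)} .
\]
The partition $\cP_\gamma$ keeps the block whole if $J_{d,\rho}>\gamma$, and splits it into singletons otherwise. With several types of block, the cluster oracle therefore passes through several stages. Groups become usable before pairs do. For $\rho=0.3$, the threshold $(\log p)/J_{d,\rho}$ is about $21.2\log p$ when $d=2$ and $9.5\log p$ when $d=10$.
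\end{Example}

\section{Discussion}\label{sec-disc}

Under our conditions, dependence falls into three parts. Factors of rank $o(n)$ can be removed at no asymptotic cost. Local dependence with shared information above $(\log p)/n$ can be used as if it were known. The remaining dependence is of no use to a label-free procedure, whatever its value to an oracle. Below the threshold, a gain must therefore come from outside information, such as genomic position or pathway membership.

The results are first-order asymptotic statements, and we have not studied their numerical accuracy. They assume Gaussian noise and a fixed proportion of independently placed effects. Our proofs control errors of order $o(p)$, which is too coarse for sparse effects. We also do not know whether Theorem~\ref{thm-upper} holds without Condition~\ref{c-local}, beyond the range of Theorem~\ref{thm-general}.

\begin{thebibliography}{99}\small
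\bibitem[Benjamini and Hochberg(1995)]{BH} Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B}, 57:289--300, 1995.
\bibitem[Benjamini and Yekutieli(2001)]{BY} Y. Benjamini and D. Yekutieli. The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.}, 29:1165--1188, 2001.
\bibitem[Bickel and Levina(2008)]{BickelLevina} P. J. Bickel and E. Levina. Covariance regularization by thresholding. \emph{Ann. Statist.}, 36:2577--2604, 2008.
\bibitem[Chan et~al.(2016)]{Chan} C. Chan, A. Al-Bashabsheh, Q. Zhou, T. Kaced, and T. Liu. Info-clustering: a mathematical theory for data clustering. arXiv:1605.01233, 2016.
\bibitem[Csisz\'ar and Narayan(2004)]{CN} I. Csisz\'ar and P. Narayan. Secrecy capacities for multiple terminals. \emph{IEEE Trans. Inform. Theory}, 50:3047--3061, 2004.
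\bibitem[Dai et~al.(2019)]{Dai} O. E. Dai, D. Cullina, and N. Kiyavash. Database alignment with Gaussian features. In \emph{AISTATS}, 2019.
\bibitem[Dembo and Zeitouni(1998)]{DZ} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, 2nd edition, 1998.
\bibitem[Du et~al.(2023)]{Du} L. Du, X. Guo, W. Sun, and C. Zou. False discovery rate control under general dependence by symmetrized data aggregation. \emph{J. Amer. Statist. Assoc.}, 118:607--621, 2023.
\bibitem[Efron(2004)]{Efron04} B. Efron. Large-scale simultaneous hypothesis testing: the choice of a null hypothesis. \emph{J. Amer. Statist. Assoc.}, 99:96--104, 2004.
\bibitem[Efron et~al.(2001)]{Efron01} B. Efron, R. Tibshirani, J. D. Storey, and V. Tusher. Empirical Bayes analysis of a microarray experiment. \emph{J. Amer. Statist. Assoc.}, 96:1151--1160, 2001.
\bibitem[Fan and Han(2017)]{FanHan} J. Fan and X. Han. Estimation of the false discovery proportion with unknown dependence. \emph{J. R. Stat. Soc. B}, 79:1143--1164, 2017.
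\bibitem[Fan et~al.(2012)]{FanHanGu} J. Fan, X. Han, and W. Gu. Estimating false discovery proportion under arbitrary covariance dependence. \emph{J. Amer. Statist. Assoc.}, 107:1019--1035, 2012.
\bibitem[Halko et~al.(2011)]{HMT} N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. \emph{SIAM Rev.}, 53:217--288, 2011.
\bibitem[Han et~al.(2023)]{HRS} Y. Han, P. Rigollet, and G. Stepaniants. Covariance alignment: from maximum likelihood estimation to Gromov--Wasserstein. arXiv:2311.13595, 2023.
\bibitem[Heller and Rosset(2021)]{HellerRosset} R. Heller and S. Rosset. Optimal control of false discovery criteria in the two-group model. \emph{J. R. Stat. Soc. B}, 83:133--155, 2021.
\bibitem[Karmakar et~al.(2025)]{Karmakar} R. Karmakar, R. Heller, and S. Rosset. Inference with approximate local false discovery rates. \emph{Biometrics}, 2025.
\bibitem[Kolmogorov and Rozanov(1960)]{KR} A. N. Kolmogorov and Yu. A. Rozanov. On strong mixing conditions for stationary Gaussian processes. \emph{Theory Probab. Appl.}, 5:204--208, 1960.
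\bibitem[Marton(1986)]{Marton} K. Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory}, 32:445--446, 1986.
\bibitem[Montanari(2008)]{Montanari} A. Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 19:385--403, 2008.
\bibitem[Narayanan(1991)]{Narayanan} H. Narayanan. The principal lattice of partitions of a submodular function. \emph{Linear Algebra Appl.}, 144:179--216, 1991.
\bibitem[Sun and Cai(2007)]{SunCai07} W. Sun and T. T. Cai. Oracle and adaptive compound decision rules for false discovery rate control. \emph{J. Amer. Statist. Assoc.}, 102:901--912, 2007.
\bibitem[Sun and Cai(2009)]{SunCai09} W. Sun and T. T. Cai. Large-scale multiple testing under dependence. \emph{J. R. Stat. Soc. B}, 71:393--424, 2009.
\bibitem[Talagrand(1996)]{Talagrand} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6:587--600, 1996.
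\bibitem[Wang and Hu(2026)]{WangHu} R. Wang and J. Hu. Shared information governs multi-view planted matching. arXiv:2611.32892, 2026.
\bibitem[Xie et~al.(2011)]{Xie} J. Xie, T. T. Cai, J. Maris, and H. Li. Optimal false discovery rate control for dependent data. \emph{Stat. Interface}, 4:417--430, 2011.
\bibitem[Zheng et~al.(2026)]{Zheng} F. Zheng, P. Li, Y. Jiang, and T. Yu. Revisiting dependence in multiple testing: empirical distribution approaches for FDP control. arXiv:2609.06509, 2026.
\end{thebibliography}

\newpage
\appendix
\section{Supplementary Material: Technical Details}

\subsection{Notations}

We write $\HH$ for entropy, $\MI$ for mutual information, and $\KL(S\|T)$ for the divergence of $N(0,S)$ from $N(0,T)$. Constants denoted by $C_0$ may change from line to line but do not depend on $p$. The common refinement of two partitions is $\cP\wedge\cQ$.

Every $\Sigma_\cP$ has eigenvalues in $[\kappa,1/\kappa]$. The formula for the Gaussian divergence gives
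\begin{equation}\label{eq-KL}
\KL(\Sigma_\cP\|\Sigma_\cR)=L(\cR)-L(\cP)\ \text{ if $\cR$ refines $\cP$},\qquad
\KL(S\|T)\le C_0\|S-T\|_F^2 .
\end{equation}
The inequality holds when the eigenvalues of $S$ and $T$ lie in a fixed compact subset of $(0,\infty)$.

Suppose that one observes $\theta+X$, where $X$ is independent of $\theta$ and has a known law $Q$ on $\mathbb R^p$. For $s\ge0$, define
\[
\Gamma_s(Q)=\sup\frac1pE\{R-V-s(V-\alpha R)\}=\frac1p\sum_iEg_s(\ell_i),
\qquad g_s(x)=\{1-x-s(x-\alpha)\}_+ .
\]
The supremum is over all randomized rules, and $\ell_i$ is the posterior null probability. We write $\Gamma_s(S)$ when $Q=N(0,S)$. Note that $g_s$ is convex and $0\le g_s\le1+s$ on $[0,1]$.

We use two monotonicity properties. First, $\Gamma_s(S)\ge\Gamma_s(T)$ if $S\preceq T$, because one can add noise. Second, $\Gamma_s(c\Sigma_\cP)$ increases as $\cP$ becomes coarser, by Jensen's inequality.

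\subsection{Preliminaries}

\begin{lemma}\label{lem-dual}
Let the diagonal entries of $S$ lie in $[a,1/a]$, and let $X\sim N(0,S)$. There is a constant $c_0=c_0(a,G,\alpha)>0$ such that $E(\alpha-\ell_i)_+\ge c_0$ whenever $\ell_i$ is a posterior null probability given data that include $\theta_i+X_i$. Moreover,
\[
\lambda_1\beta(S)=\min_{s\ge0}\Gamma_s(S),
\]
and every minimizer is at most $1/c_0$.
\end{lemma}

\begin{proof}
By symmetry, assume that $G$ charges $[1/M,M]$. Then $P(\theta_i=0\mid\theta_i+X_i>x)\to0$ as $x\to\infty$, uniformly in $S_{ii}\in[a,1/a]$. For a fixed large $x$, it follows that
\[
E(\alpha-\ell_i)_+\ge E[(\alpha-\ell_i)1\{\theta_i+X_i>x\}]\ge c_0 .
\]
Thus the linear problem defining $\beta(S)$ has a strictly feasible rule, and Lagrange duality gives the formula. The last claim follows from $\Gamma_s\ge sc_0$ and $\Gamma_0\le1$.
\end{proof}

The next lemma shows that a small divergence per gene is offset by a small increase in signal strength. Its constants depend neither on $p$ nor on any block size. The proof combines a transportation argument in the manner of \citet{Marton} with the use of weak side information, as in \citet{Montanari}.

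\begin{lemma}\label{lem-stab}
Let $c>1$ and $a>0$. There is a concave nondecreasing function $\omega$, depending only on $(c,a,G)$ and with $\omega(0+)=0$, such that for every positive definite $S\preceq\Id/a$, every law $Q$ and every $s\ge0$,
\[
\Gamma_s(Q)\le\Gamma_s(S/c)+(1+s)\,\omega\bigl(\KL(Q\|N(0,S))/p\bigr).
\]
\end{lemma}

\begin{proof}
Let $D=\KL(Q\|N(0,S))$, which we may assume finite, and let $t=2/(1+c)$. We first couple $X\sim Q$ with $X'\sim N(0,tS)$ so that
\begin{equation}\label{eq-couple}
\MI(X';X-X')\le 2D/(1-t).
\end{equation}
For this step, a linear transformation reduces the problem to $S=\Id$. Let $X''=tX+\sqrt{t(1-t)}\,N$, with $N$ an independent standard normal vector. If $Q$ were standard normal, $X''$ would be $N(0,t\Id)$, and $X$ given $X''$ would be $N(X'',(1-t)\Id)$. The chain rule therefore gives $D=D_1+D_2$, where
\[
D_1=\KL(P_{X''}\|N(0,t\Id)),\qquad D_2=E\,\KL(P_{X\mid X''}\|N(X'',(1-t)\Id)).
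\]
The inequality of \citet{Talagrand} states that the squared quadratic Wasserstein distance from any law to $N(x,\sigma^2\Id)$ is at most $2\sigma^2$ times its divergence from that normal law. We can thus choose $X'\sim N(0,t\Id)$, independent of $X$ given $X''$, such that $d=X''-X'$ satisfies $E|d|^2\le2tD_1$. The same inequality shows that $b=E(X-X''\mid X'')$ satisfies $E|b|^2\le2(1-t)D_2$. Hence
\[
E\,\KL(P_{X\mid X',X''}\|N(X',(1-t)\Id))
=D_2+\frac{E(|d|^2+2\langle d,b\rangle)}{2(1-t)}
\le2D_2+\frac{2tD_1}{1-t}.
\]
The left side is the mean divergence of the conditional law of $X-X'$ from a fixed law. It bounds $\MI(X',X'';X-X')$, which proves \eqref{eq-couple}.

Return to general $S$, and take $\theta$ independent of this coupling. Put
\[
Z'=\theta+X',\qquad W=X-X',\qquad Y=\theta+\tau N',
\]
where $N'$ is a new standard normal vector and $\tau^{-2}=a(c-1/t)$. The Gaussian observation $(Z',Y)$ has total precision $(tS)^{-1}+\tau^{-2}\Id\preceq cS^{-1}$. Any rule based on it therefore has objective value at most $\Gamma_s(S/c)$. Let $\cF_i=\sigma(Z',Y_1,\ldots,Y_{i-1})$ and $\iota_i=\MI(Y_i;W\mid\cF_i)$. Then
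\[
\sum_i\iota_i=\MI(Y;W\mid Z')\le\MI(\theta,N',X';W)=\MI(X';W)\le2D/(1-t).
\]

For each $\epsilon>0$ there is a bounded function $\psi_\epsilon$ such that
\[
E\bigl|1\{\theta_i=0\}-E\{\psi_\epsilon(Y_i)\mid\theta_i\}\bigr|\le\epsilon .
\]
Indeed, trigonometric polynomials are dense in $L^1(G)$, and $E(e^{\mathrm iuY_i}\mid\theta_i)=e^{\mathrm iu\theta_i-u^2\tau^2/2}$.

Let $\delta_i\in[0,1]$ be the rejection probabilities of a rule based on $\theta+X=Z'+W$. The rule $\delta_i'=E(\delta_i\mid\cF_i)$ is based on $(Z',Y)$ and has the same $E(R)$. Since $N_i'$ is independent of $(\theta,\cF_i,W)$, Pinsker's inequality gives
\[
\bigl|E(\delta_i-\delta_i')1\{\theta_i=0\}\bigr|
\le\epsilon+\bigl|E\cov\{\delta_i,\psi_\epsilon(Y_i)\mid\cF_i\}\bigr|
\le\epsilon+\|\psi_\epsilon\|_\infty\sqrt{2\iota_i}.
\]
Averaging over $i$, the two values of $E(V)/p$ differ by at most $\omega(D/p)$, where
\[
\omega(x)=\inf_{\epsilon>0}\bigl\{\epsilon+2\|\psi_\epsilon\|_\infty\sqrt{x/(1-t)}\bigr\}.
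\]
This proves the lemma.
\end{proof}

Part (a) of the next lemma belongs to the theory of principal partitions \citep{Narayanan}; we include its proof. Part (b) approximates possibly large clusters by small groups that are still above a given threshold.

\begin{lemma}\label{lem-part}
\begin{enumerate}[(a).]
\item If $\cP$ minimizes $F_t$, then $F_t(\cP\wedge\cQ)\le F_t(\cQ)$ for every $\cQ$. The finest minimizer $\cP_t$ exists, and $\cP_t$ refines $\cP_u$ when $u<t$.
\item Let $\cA$ be a partition and let $0<t_1<t_2$. There are $t\in(t_1,t_2)$ and a refinement $\cR$ of $\cA\wedge\cP_t$ such that $J(\Sigma_C)\ge t$ for every non-singleton $C\in\cR$, and
\[
L(\cR)-L(\cP_t)\le\{1+t_2/(t_2-t_1)\}L(\cA).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Up to a constant, $F_t(\cP)=\sum_{C\in\cP}f(C)$ with $f(C)=\frac12\log\det\Sigma_C-t$. Submodularity of entropy gives $f(A)+f(C)\ge f(A\cup C)+f(A\cap C)$ for intersecting sets. Let $A\in\cQ$ meet the blocks $C_1,\ldots,C_b$ of $\cP$. Adding these blocks to $A$ one at a time yields
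\[
f(A)+\sum_jf(C_j)\ge f\Bigl(\bigcup_jC_j\Bigr)+\sum_jf(A\cap C_j).
\]
Optimality of $\cP$ gives $f(\bigcup_jC_j)\ge\sum_jf(C_j)$. Hence $f(A)\ge\sum_jf(A\cap C_j)$, and summing over $A$ proves the first claim. In particular, the minimizers are closed under $\wedge$.

For $u<t$, we have $F_u(\cP_u\wedge\cP_t)\le F_u(\cP_t)$. Refinement also lowers $(t-u)(p-|\cdot|)$. Thus $\cP_u\wedge\cP_t$ minimizes $F_t$, so it equals $\cP_t$.

(b) Let $\cR_t$ minimize $F_t$ among the refinements of $\cA$. By (a), we may take it to refine $\cP_t$. Splitting one of its blocks cannot lower $F_t$, which gives $J(\Sigma_C)\ge t$.

The function $h(t)=F_t(\cR_t)-F_t(\cP_t)$ is nonnegative, continuous and piecewise linear, with $h(0)=L(\cA)$. Apart from finitely many points, $h'(t)=|\cP_t|-|\cR_t|\le0$. Therefore $h\le L(\cA)$, and some $t\in(t_1,t_2)$ satisfies $|\cR_t|-|\cP_t|\le L(\cA)/(t_2-t_1)$. The claim follows from
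\[
L(\cR_t)-L(\cP_t)=h(t)+t(|\cR_t|-|\cP_t|).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem-ld}
Fix $k$ and positive constants $a,\epsilon,T$. There is a $\delta>0$ such that the following holds for all large $n$. Let $S$ have dimension at most $k$ and eigenvalues in $[a,1/a]$. Suppose that $|S_{ij}|\le\delta$ between different blocks of a partition $\cR$. Then the sample covariance $\widehat S$ of $n$ independent $N(0,S)$ vectors satisfies
\[
P\{L(\widehat S,\cR)\ge t\}\le e^{-n(t-\epsilon)}\qquad\text{for all }t\le T.
\]
\end{lemma}

\begin{proof}
Let $P_0$ refer to sampling from $N(0,S_\cR)$. The statistic is invariant under invertible linear maps within blocks, so under $P_0$ we may take $S_\cR=\Id$. We have
\[
\KL(\widehat S\|\Id)=L(\widehat S,\cR)+\sum_{C\in\cR}\KL(\widehat S_C\|\Id)\ge L(\widehat S,\cR).
\]
The Cram\'er rate function of $\widehat S$ is $\KL(\cdot\|\Id)$. Cram\'er's upper bound \citep{DZ} says that the probability of a closed set has exponential rate at least the infimum of this function over the set. Apply it to $\{\KL(\cdot\|\Id)\ge t\}$ for $t$ in a finite grid. By monotonicity, $P_0\{L(\widehat S,\cR)\ge t\}\le e^{-n(t-\epsilon/3)}$ for all $t\le T$ and large $n$.

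Let $\varrho$ be the density of $N(0,S)$ with respect to $N(0,S_\cR)$. H\"older's inequality gives $P(\mathcal E)\le P_0(\mathcal E)^{1-1/u}(E_0\varrho^u)^{n/u}$ for any event $\mathcal E$. Choose $u>1$ with $T/u\le\epsilon/3$. As $\delta\to0$, the Gaussian integral $E_0\varrho^u$ tends to one uniformly in $S$. Choosing $\delta$ so that it is at most $e^{\epsilon/3}$ completes the proof.
\end{proof}

We apply Lemma~\ref{lem-ld} together with a counting fact. Join two genes by an edge if $|\Sigma_{ij}|>\delta/2$. Since $\sum_j\Sigma_{ij}^2\le\kappa^{-2}$, this \emph{dependence graph} has degrees at most $4/(\kappa\delta)^2$. Each gene therefore lies in a bounded number of connected sets of size at most $k$, and
\begin{equation}\label{eq-count}
\#\{\text{tuples of at most $k$ distinct genes with $b$ connected components}\}\le C_0p^b .
\end{equation}

\subsection{Proof of Theorems \ref{thm-upper} and \ref{thm-general}}

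Fix $c>1$, and put $n'=\lceil cn\rceil$ and $\gamma'=\gamma/c$. Then $\log p=n'\gamma'+o(n)$. Extend the sequence $(\xi_l,U_l)$ to $l\le n'$.

Let $\Pi$ be an independent uniform permutation, and let $x^\Pi$ be the vector that carries $x_i$ at label $\Pi(i)$. We use the same notation for matrices and partitions. For a label-free procedure, replacing every $X_l$ by $X_l^\Pi$ does not change the law of $(V,R,p_1)$, because $\theta$ is exchangeable. We work in this relabeled model.

Exact loadings could reveal the labels, so we round them. Choose $\epsilon_p\to0$ so slowly that $q\log(1/\epsilon_p)=o(n)$. Rounding the rows of $B$ to an $\epsilon_p$-net gives $B=\bar B+B^\circ$, where the rows of $\bar B$ take $e^{o(n)}$ values and the rows of $B^\circ$ have norm at most $\epsilon_p$. Put
\[
Y_l=(\xi_l+B^\circ U_l)^\Pi,\qquad\Sigma'=\Sigma+B^\circ B^{\circ T},\qquad
\mathcal M=\MI(\Pi;Y_1,\ldots,Y_{n'}).
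\]
The entries of $\Sigma'-\Sigma$ are at most $\epsilon_p^2$ in absolute value.

\begin{lemma}\label{lem-info}
Assume Conditions \ref{c-noise} and \ref{c-size}.
\begin{enumerate}[(a).]
\item If $\cA$ has blocks of size at most a fixed $k$, then $\mathcal M\ge n'\{F_{\gamma'}(\cP_{\gamma'})-L(\cA)\}-o(np)$.
\item If $-\frac12\log(1-\rho_i^2)\le\gamma'$ for all $i$, then $\mathcal M\ge n'L(\cO)-o(np)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the list form of Fano's inequality. Suppose that a variable with at most $p^k$ values belongs, with probability $1-o(1)$, to a list $\mathcal L$ determined by the data. Its conditional entropy is then at most
\begin{equation}\label{eq-fano}
\log2+o(1)\,k\log p+E\log(1+|\mathcal L|)\le\log(1+E|\mathcal L|)+o(n).
\end{equation}
Fix $\epsilon>0$. All remainders below are uniform over blocks and genes.

(a) Order the genes of $A\in\cA$, and let $\Pi(A)$ be the tuple of their labels. List every ordered tuple of $|A|$ distinct labels whose sample covariance $\widehat S$, computed from $Y_1,\ldots,Y_{n'}$, satisfies
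\[
L(\widehat S,\cR)\ge L(\Sigma_A,\cR)-\epsilon\quad\text{for every partition $\cR$ of its positions}.
\]
The true tuple is listed with probability $1-o(1)$. For any tuple, apply Lemma~\ref{lem-ld} conditionally on $\Pi$, with $\cR$ given by its components in the dependence graph. By \eqref{eq-count},
\[
E|\mathcal L|\le C_0\sum_\cR p^{|\cR|}\exp[-n'\{L(\Sigma_A,\cR)-2\epsilon\}].
\]
The term with $|\cR|=1$ is at least one. Thus \eqref{eq-fano} bounds the conditional entropy of $\Pi(A)$ by
\[
|A|\log p-n'\min_\cR\{L(\Sigma_A,\cR)+\gamma'(|A|-|\cR|)\}+2\epsilon n'+o(n).
\]
The minimizing partitions of the blocks together form a partition $\cR^*$, and the minima sum to $F_{\gamma'}(\cR^*)-L(\cA)$. Now use subadditivity of entropy and $\HH(\Pi)=p\log p-O(p)$, and let $\epsilon\to0$.

(b) Let $u_i$ be the best linear predictor of gene $i$ from its predecessors under $\Sigma'$. Let $\iota_i$ be the mutual information between gene $i$ and $u_i$. Passing from $\Sigma$ to $\Sigma'$ raises each variance by $o(1)$ and does not lower any prediction error. Hence $\iota_i\le\gamma'+o(1)$. Also,
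\[
\sum_i\iota_i=L(\Sigma',\cO)\ge L(\cO)-\tfrac12\tr(\Sigma^{-1}B^\circ B^{\circ T})=L(\cO)-o(p).
\]
We claim that
\begin{equation}\label{eq-seq}
\HH\{\Pi(i)\mid Y_1,\ldots,Y_{n'},\Pi(1),\ldots,\Pi(i-1)\}\le\log p-n'\iota_i+2\epsilon n'+o(n).
\end{equation}
This is trivial if $u_i=0$. Otherwise, scale $u_i$ to unit variance. Its $n'$ sample values are determined by the conditioning variables. List the unused labels whose sample correlation $\widehat\rho$ with $u_i$ satisfies $-\frac12\log(1-\widehat\rho^2)\ge\iota_i-\epsilon$. The true label is listed with probability $1-o(1)$.

For a generic draw $(\xi,U)$, we have $|\cov(\xi,u_i)|^2\le1/\kappa$, and each coordinate of $\cov(B^\circ U,u_i)$ is at most $\epsilon_p$ in absolute value. So for fixed $\delta$, all but a bounded number of genes have covariance at most $\delta$ with $u_i$ in absolute value. Lemma~\ref{lem-ld} gives $E|\mathcal L|\le C_0+pe^{-n'(\iota_i-2\epsilon)}$. Since $\log p-n'\iota_i\ge-o(n)$, \eqref{eq-fano} yields \eqref{eq-seq}. Sum over $i$ and let $\epsilon\to0$.
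\end{proof}

The next lemma is the main step. Once the clusters are revealed, the remaining information about the labels grows at almost its maximal rate up to sample size $n'$. This is possible only if the first $n$ samples do almost nothing to improve the prediction of a new noise vector.

\begin{lemma}\label{lem-pred}
Assume Conditions \ref{c-noise}--\ref{c-size}. Let $\cQ$ have blocks of size at most a fixed $k$, let $\cP$ be another partition, and suppose that for some $\epsilon>0$ and all large $p$,
\[
\mathcal M\ge n'\{F_{\gamma'}(\cQ)-\epsilon p\},\qquad\|\Sigma_\cQ-\Sigma_\cP\|_F^2\le\epsilon p.
\]
Then every valid label-free procedure satisfies $E(\TDP)\le\beta(\Sigma_\cP/c)+\omega_1(\epsilon)+o(1)$. Here $\omega_1(0+)=0$, and $\omega_1$ depends only on $(c,\kappa,G,\alpha)$.
\end{lemma}

\begin{proof}
Let $S$ be $\Sigma_\cQ$ with its entries rounded to multiples of $1/n$, so that $\|S-\Sigma_\cQ\|_{\mathrm{op}}\le k/n$. Reveal $W=(\cQ^\Pi,S^\Pi,\bar B^\Pi)$. A partition with $b$ blocks is specified by choosing $b$ representatives and assigning each other label to one of them, so there are at most $2^pp^{p-b}$ such partitions. The matrix $S$ has at most $kp$ entries within blocks, each with $O(n)$ possible values. Therefore
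\[
\HH(W)\le(p-|\cQ|)\log p+o(np).
\]

Let $\cD_j=(W,(U_l,Y_l)_{1\le l\le j})$ and $a_j=\MI(\Pi;U_j,Y_j\mid\cD_{j-1})$. The pairs $(U_l,Y_l)$ are i.i.d.\ given $\Pi$, and $W$ is a function of $\Pi$. Thus $a_j$ equals the conditional differential entropy of $(U_j,Y_j)$ given $\cD_{j-1}$, minus a constant. It follows that $a_j$ is nonincreasing. Moreover,
\begin{equation}\label{eq-sum}
\sum_{j=1}^{n'}a_j\ge\mathcal M-\HH(W)\ge n'\{L(\cQ)-\epsilon p\}-o(np).
\end{equation}

Let $Q_j$ be the conditional law of $Y_j$ given $(\cD_{j-1},U_j)$, and put
\[
\Lambda=E\,\KL(N(B^\circ U_1,\Sigma)\|N(0,S))=L(\cQ)+o(p).
\]
Since $U_j$ is independent of $(\Pi,\cD_{j-1})$, we have $a_j=\MI(\Pi;Y_j\mid\cD_{j-1},U_j)$. Since $S^\Pi$ is known from $W$,
\[
\Lambda-a_j=E\,\KL(Q_j\|N(0,S^\Pi))\ge0 .
\]
These differences are nondecreasing in $j$. By \eqref{eq-sum},
\begin{equation}\label{eq-pred}
E\,\KL(Q_{n+1}\|N(0,S^\Pi))\le\frac1{n'-n}\sum_{j=1}^{n'}(\Lambda-a_j)\le\frac{c\,\epsilon p}{c-1}+o(p).
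\end{equation}

Let sample $n+1$ play the role of sample $0$. Given $(\cD_n,U_{n+1})$, the observed data are a function of $\theta+Y_{n+1}$, and $\theta$ is independent of $Y_{n+1}\sim Q_{n+1}$. Hence
\[
p^{-1}E\{R-V-s(V-\alpha R)\}\le E\Gamma_s(Q_{n+1}).
\]
Apply Lemma~\ref{lem-stab} with factor $\sqrt c$, using \eqref{eq-pred}, the concavity of $\omega$, and the invariance of $\Gamma_s$ under relabeling. Then apply it again to compare $S/\sqrt c$ with $\Sigma_\cP/\sqrt c$, using \eqref{eq-KL}. For large $p$,
\[
E\Gamma_s(Q_{n+1})\le\Gamma_s(S/\sqrt c)+(1+s)\omega(C_0\epsilon)
\le\Gamma_s(\Sigma_\cP/c)+2(1+s)\omega(C_0\epsilon),
\]
where $C_0$ depends only on $c$ and $\kappa$. Choose the minimizing $s\le1/c_0$ from Lemma~\ref{lem-dual}. The result follows from validity and $E(\TDP)=E(R-V)/(p\lambda_1)+o(1)$.
\end{proof}

We now prove Theorem~\ref{thm-upper}. Given $\epsilon>0$, take $\cA$ from Condition~\ref{c-local}, and put $\cP=\cP_{\gamma'}$ and $\cQ=\cP\wedge\cA$. Then $\|\Sigma_\cP-\Sigma_\cQ\|_F^2\le\|\Sigma-\Sigma_\cA\|_F^2\le\epsilon p$. By \eqref{eq-KL},
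\[
L(\cA)\le C_0\epsilon p,\qquad F_{\gamma'}(\cQ)-F_{\gamma'}(\cP)\le L(\cQ)-L(\cP)\le C_0\epsilon p,
\]
with $C_0$ depending only on $\kappa$. Lemma~\ref{lem-info}(a) shows that Lemma~\ref{lem-pred} applies with $(2C_0+1)\epsilon$ in place of $\epsilon$. Letting $\epsilon\to0$ completes the proof.

For Theorem~\ref{thm-general}, take $c>1$ so close to one that $-\frac12\log(1-\rho^2)\le\gamma/c$. By Lemma~\ref{lem-info}(b), Lemma~\ref{lem-pred} applies with $\cP=\cQ=\cO$ and every $\epsilon>0$. Thus $E(\TDP)\le\beta(\Sigma_\cO/c)+o(1)$. For a diagonal covariance, $\Gamma_s$ is attained by coordinatewise rules. Hence $|\Gamma_s(\Sigma_\cO/c)-\Gamma_s(\Sigma_\cO)|$ is at most $2(1+s)$ times the total variation distance between $N(0,1/c)$ and $N(0,1)$. Lemma~\ref{lem-dual} now gives
\begin{equation}\label{eq-cont}
\sup_p|\beta(\Sigma_\cO/c)-\beta(\Sigma_\cO)|\to0\quad\text{as }c\downarrow1,
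\end{equation}
which completes the proof. \qed

\subsection{Proof of Theorem \ref{thm-proc}}

By construction, $|N_i|\le kK$, and each gene belongs to at most $kK$ neighborhoods. The neighborhoods are independent of $\theta$, $\xi_0$ and $\{\xi_l:l\in\cI_2\}$.

\medskip\noindent\emph{Removal of the factors.} For $l\notin\cI_1$, write $\widetilde X_l=\xi_l+e_l$, where $e_l=(\Id-\mathsf P)BU_l-\mathsf P\xi_l$. Let $\mathbf U$ and $\Xi$ have columns $U_j$ and $\xi_j$, $j\in\cI_1$. Put $b=\mathbf U^T(\mathbf U\mathbf U^T)^{-1}U_l$, with $b=0$ if $q=0$. Since $(\Id-\mathsf P)(B\mathbf U+\Xi)=0$, we have $(\Id-\mathsf P)BU_l=-(\Id-\mathsf P)\Xi b$. The mean of the inverse Wishart distribution gives $E|b|^2=q/(m-q-1)$. Therefore
\begin{equation}\label{eq-e}
E|e_l|^2\le\frac2\kappa\Bigl(\frac{pq}{m-q-1}+m+1\Bigr)=o(p).
\end{equation}
Also, $(\Id-\mathsf P)\one=0$ and $E|\mathsf P(\theta-\mu(G)\one)|^2\le(m+1)M^2$. Hence
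\begin{equation}\label{eq-Z}
\widetilde Z=\theta-\mu(G)\one+\xi_0+e',\qquad E|e'|^2=o(p).
\end{equation}

\medskip\noindent\emph{A law of large numbers.} Condition on the neighborhoods. Let $f_i$ be any function of $(\theta,\xi_0)_{N_i}$ with $|f_i|\le1$. The maximal correlation of two jointly Gaussian vectors equals their largest canonical correlation \citep{KR}. After integrating out $\theta$, this gives, for disjoint neighborhoods,
\[
|\cov(f_i,f_j)|\le\kappa^{-1}\sum_{a\in N_i,\,b\in N_j}|\Sigma_{ab}| .
\]
Only $O(p)$ pairs of neighborhoods intersect, and $\sum_{a,b}|\Sigma_{ab}|\le p^{3/2}/\kappa$. Thus
\begin{equation}\label{eq-lln}
\operatorname{var}\Bigl(p^{-1}\sum_if_i\Bigr)\le C_0p^{-1/2}.
\end{equation}

\medskip\noindent\emph{Consistency of $\widehat G$ and $\widehat\ell_i$.} Let $a(u)=p^{-1}\sum_je^{-u^2\Sigma_{jj}/2}\ge e^{-u^2/(2\kappa)}$. By \eqref{eq-e}--\eqref{eq-lln} and $m\to\infty$, both $\widehat a(u)-a(u)$ and $\widehat\phi(u)-a(u)\phi_G(u)$ tend to zero in probability for each $u$. Bounded convergence and the definition of $\widehat G$ then give
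\[
\int|\phi_{\widehat G}-\phi_G|^2e^{-u^2(1+1/\kappa)}du=o_P(1).
\]
If $H\in\cG$ and $\phi_H=\phi_G$, then $H$ is a translate of $G$. Since zero is the only atom of $G$ with mass at least $1/2$, this forces $H=G$. The set $\cG$ is weakly compact, so $\widehat G\to G$ weakly in probability.

Put $\ell_i=\ell_i((\theta+\xi_0)_{N_i};\Sigma_{N_i},G)$. Choose $i$ uniformly at random. By \eqref{eq-e}, \eqref{eq-Z} and the bounded overlap of the neighborhoods, the three arguments defining $\widehat\ell_i$ differ by $o_P(1)$ from those defining $\ell_i$. The latter are tight, and the posterior probability is jointly continuous in its arguments. Hence
\begin{equation}\label{eq-l}
p^{-1}\sum_iE|\widehat\ell_i-\ell_i|\to0 .
\end{equation}

The function $z\mapsto\ell_i(z;S,G)$ is real-analytic. It is not constant, since its mean is $\lambda_0$ and Lemma~\ref{lem-dual} applies at every level $\alpha$. Its law therefore has no atoms. These laws form a weakly compact family as $S$ ranges over the matrices of dimension at most $kK$ with eigenvalues in $[\kappa,1/\kappa]$. Their distribution functions are consequently equicontinuous.

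\medskip\noindent\emph{Proof of Part (a).} Conditionally on the neighborhoods, define
\[
r(t)=\frac1p\sum_iP(\ell_i<t),\qquad v(t)=\frac1p\sum_iE[\ell_i1\{\ell_i<t\}],\qquad d(t)=v(t)-\alpha r(t).
\]
Let $R(t)$ and $V(t)$ be the counts for the rule $\widehat\ell_i<t$, and let $\widehat d(t)=p^{-1}\sum_i(\widehat\ell_i-\alpha)1\{\widehat\ell_i<t\}$. Apply \eqref{eq-lln} on a finite grid of thresholds. Monotonicity, equicontinuity and \eqref{eq-l} then give
\begin{equation}\label{eq-unif}
\sup_t\bigl\{|R(t)/p-r(t)|+|V(t)/p-v(t)|+|\widehat d(t)-d(t)|\bigr\}=o_P(1).
\end{equation}
The function $\widehat d$ is left-continuous, so $\widehat d(\widehat t)\le0$. Also $\widehat t\ge\alpha$, so $r(\widehat t)\ge r(\alpha)\ge c_0$ by Lemma~\ref{lem-dual}. With \eqref{eq-unif}, these facts prove $\FDP\le\alpha+o_P(1)$.

\medskip\noindent\emph{Proof of Part (b).} Given $\epsilon>0$, take $\cA$ from Condition~\ref{c-local}, and let $k$ be at least its maximal block size. Apply Lemma~\ref{lem-part}(b) with $t_1=\sqrt c\,\gamma$ and $t_2=c\gamma$. We obtain $t^*\in(t_1,t_2)$ and a refinement $\cR$ of $\cP_{t^*}$ such that
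\begin{equation}\label{eq-R}
L(\cR)-L(\cP_{t^*})\le C_0\epsilon p,
\end{equation}
where $C_0$ depends only on $c$ and $\kappa$. The non-singleton blocks of $\cR$ have size at most $k$ and shared information at least $t_1$. Take $\eta$ so small that $(1+\eta)/(1-2\eta)<\sqrt c$. The cutoff in Step 2 then converges to a number below $t_1$. We show that, for large $K$,
\begin{equation}\label{eq-cover}
\text{$N_i$ contains the $\cR$-block of $i$, for all but $o_P(p)$ genes $i$.}
\end{equation}

Condition on the samples in $\cI_1$. The other vectors $\widetilde X_l$ are then i.i.d.\ centered Gaussian. By \eqref{eq-e}, there is a sequence $\epsilon_p'\to0$ such that the conditional variance of $e_{l,i}$ exceeds $\epsilon_p'$ for only $o_P(p)$ genes. Call these genes bad and the others good. Among good genes, the covariance of $\widetilde X_l$ is entrywise within $o(1)$ of $\Sigma$. Each non-singleton block of $\cR$ consisting of good genes is therefore accepted with probability $1-o(1)$, uniformly.

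Apply Lemma~\ref{lem-ld} with accuracy $\eta\gamma/4$, and consider the corresponding dependence graph. A set of good genes with $b\ge2$ components is accepted with probability at most $p^{-(b-1)(1+\eta)+\eta/2}$. By \eqref{eq-count}, the expected number of such accepted sets is $O(p^{1-\eta/2})$. Each bad gene belongs to at most $K$ kept sets. Thus only $o_P(p)$ kept sets are disconnected or contain a bad gene.

Choose $K$ larger than the maximal number of connected sets of size at most $k$ through one gene. A gene can then reach the overlap limit only by belonging to one of these $o_P(p)$ sets. An accepted block is kept unless one of its genes reaches the limit. This proves \eqref{eq-cover}.

If $\widehat t=1$, then \eqref{eq-unif} gives $\TDP=1-o_P(1)$. Otherwise $\widehat d$ is positive to the right of $\widehat t$, so $d(\widehat t)=o_P(1)$ by \eqref{eq-unif} and the continuity of $d$. Since $d(t)\le-c_0+t-\alpha$ for $t\ge\alpha$, the number $s=(1-\widehat t)/(\widehat t-\alpha)$ is at most $2/c_0$ with probability tending to one. For this $s$, $g_s(x)>0$ exactly when $x<\widehat t$. In the next display, expectations are computed for fixed $s$ and then evaluated at this value. Jensen's inequality, \eqref{eq-cover} and Lemma~\ref{lem-dual} give
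\[
r(\widehat t)-v(\widehat t)-s\,d(\widehat t)=\frac1p\sum_iEg_s(\ell_i)\ge\Gamma_s(\Sigma_\cR)-o_P(1)\ge\lambda_1\beta(\Sigma_\cR)-o_P(1).
\]
In both cases,
\begin{equation}\label{eq-power}
\TDP\ge\beta(\Sigma_\cR)-o_P(1).
\end{equation}

Finally, apply Lemma~\ref{lem-stab} with $Q=N(0,c\Sigma_{\cP_{t^*}})$ and $S=c\Sigma_\cR$. By \eqref{eq-KL}, \eqref{eq-R}, Lemma~\ref{lem-dual} and $t^*<c\gamma$,
\[
\beta_p^*(1/c)\le\beta(c\Sigma_{\cP_{t^*}})\le\beta(\Sigma_\cR)+\lambda_1^{-1}(1+1/c_0)\,\omega(C_0\epsilon).
\]
Choosing $\epsilon$ so that the last term is below $\epsilon_0/2$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm-iff}}

(a) If $c>1$ and $\gamma/c\ge t$, then $\cP_{\gamma/c}$ refines $\cP_t$. Hence
\[
\Gamma_s(\Sigma_{\cP_{\gamma/c}}/c)\le\Gamma_s(\Id/c)+(1+s)w_p(t).
\]
Theorem~\ref{thm-upper}, Lemma~\ref{lem-dual} and \eqref{eq-cont} give the result.

(b) Take $c=t/\gamma$ in the proof of Theorem~\ref{thm-proc}(b). Comparing $\cP_{t^*}$ with $\cO$ gives
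\[
L(\cO)-L(\cP_{t^*})\ge t^*(p-|\cP_{t^*}|)\ge\gamma\,w_p(t)\,p/2 .
\]
For small $\epsilon$, \eqref{eq-R} and \eqref{eq-KL} then show that $\|\Sigma_\cR-\Id\|_F^2/p$ is bounded away from zero. The blocks of $\cR$ have bounded size. So there is a constant $b>0$ such that at least $bp$ genes have a partner in their block with correlation $\rho$ satisfying $b\le|\rho|\le1-\kappa$.

Consider two factor-free statistics $Z_1,Z_2$ with noise correlation $\rho$. Let $\ell(z)$ and $\ell^\rho(z,z')$ be the posterior probabilities of $\theta_1=0$ given $Z_1$ and given $(Z_1,Z_2)$, respectively. By Jensen's inequality,
\[
\Gamma_s(\Sigma_\cR)\ge\Gamma_s(\Id)+b\Delta(s),\qquad
\Delta(s)=\min_{b\le|\rho|\le1-\kappa}\{Eg_s(\ell^\rho)-Eg_s(\ell)\}\ge0 .
\]
Both $\Gamma_s(\Id)$ and $\Delta(s)$ are continuous in $s$ and free of $p$. By Lemma~\ref{lem-dual} and \eqref{eq-power}, it suffices to prove that $\Delta(s)>0$ at every minimizer $s$ of $\Gamma_s(\Id)$.

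Put $x_s=(1+s\alpha)/(1+s)$, so that $g_s(x)=(1+s)(x_s-x)_+$. The derivative of $\Gamma_s(\Id)$ is $-E[(\ell-\alpha)1\{\ell<x_s\}]$. It is negative at $s=0$, because $\alpha<\lambda_0$, and therefore vanishes at a minimizer. This implies $P(\ell<x_s)<1$, while $P(\ell<x_s)>0$ by Lemma~\ref{lem-dual}. The nonconstant analytic function $\ell-x_s$ thus changes sign at some point $z^*$.

Suppose that $Eg_s(\ell^\rho)=Eg_s(\ell)$ for some $\rho\ne0$. Equality in Jensen's inequality and continuity give
\[
\{\ell^\rho(z,z')-x_s\}\{\ell(z)-x_s\}\ge0\quad\text{for all }z,z'.
\]
Hence $\ell^\rho(z^*,z')=x_s$ for all $z'$. Given $Z_1=z^*$, the variable
\[
Z_2=\theta_2+\rho(z^*-\theta_1)+\sqrt{1-\rho^2}\,N,
\]
with $N$ an independent standard normal variable, then has the same law on $\{\theta_1=0\}$ as on $\{\theta_1\ne0\}$. Comparing means and variances shows that $\theta_1$ has conditional mean and variance zero on $\{\theta_1\ne0\}$. This is a contradiction. \qed

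\subsection{Proof of Examples \ref{ex-stat} and \ref{ex-block}}

\emph{Example~\ref{ex-stat}.} The Kolmogorov--Szeg\H{o} formula states that the error variance for predicting one term from its infinite past is $\exp\{(2\pi)^{-1}\int\log f\}=e^{-2J_f}$. Prediction from part of the past is no more accurate. Thus $-\frac12\log(1-\rho_i^2)\le J_f$, and Theorem~\ref{thm-general} settles the case $\gamma>J_f$.

The same fact gives $L(\Sigma_C,\cO)\le(|C|-1)J_f$ for every set $C$. Convergence of the finite-past prediction errors gives $L(\cO)=pJ_f-o(p)$. Comparing $\cP_t$ with the one-block partition, we obtain
\[
t|\cP_t|\ge L(\cP_t)=L(\cO)-\sum_{C\in\cP_t}L(\Sigma_C,\cO)\ge J_f|\cP_t|-o(p).
\]
For $t<J_f$, this implies $|\cP_t|=o(p)$, $L(\cP_t)=o(p)$ and $w_p(t)\to1$.

Now let $\gamma<J_f$, and choose $c_1\in(1,c)$ with $c_1\gamma<J_f$. Lemmas~\ref{lem-dual} and~\ref{lem-stab} give $\beta(c\Sigma)\le\beta(c_1\Sigma_{\cP_{c_1\gamma}})+o(1)=\beta_p^*(1/c_1)+o(1)$. The remaining claims follow from Theorems~\ref{thm-proc}(b) and~\ref{thm-iff}(b). \qed

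\medskip\noindent\emph{Example~\ref{ex-block}.} Splitting a set along independent blocks leaves $L$ unchanged, so $\cP_\gamma$ can be computed block by block. For a set $C$ of $j$ genes in one block, $L(\Sigma_C,\cO)$ equals
\[
T(j)=-\tfrac12(j-1)\log(1-\rho)-\tfrac12\log\{1+(j-1)\rho\}.
\]
This function is convex with $T(1)=0$. Hence $T(j)\le(j-1)J_{d,\rho}$ for $1\le j\le d$, with equality at both ends. A partition of the block into $b$ parts therefore costs at least $(b-1)J_{d,\rho}$, with equality for the singletons. This gives both the shared information and the description of $\cP_\gamma$. \qed

\end{document}
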